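# Exact Overlap Removal in Polynomial Time per Node for Chance-constrained Programs with Random Right-hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the chance-constrained program (CCP) whose $m$-dimensional right-hand side has $n$ scenarios, at most $K$ of which may be violated. Lv, Chen, Dai, and Tong proved that nonlinear if-then constraints eliminate the overlap in its search tree. They also proved that the resulting node pruning and variable fixing are strongly NP-hard, and replaced them by an approximation. We show that branching on the upper tail of a row, instead of on a single scenario, eliminates the overlap and makes pruning and fixing exact in polynomial time. Under every branching rule the tree has at most $N\le\binom{m+K}{m}$ leaves, where $N$ counts the possible sets of violated scenarios. The binomial bound is optimal up to the factor $1+K/m$. On explicit instances with $N=n+1$, the earlier approximation needs $2^{\Omega(\sqrt n)}$ nodes under every branching rule, even with all mixing-type cuts. For equiprobable scenarios, we determine the worst-case size of the best such tree to be $\exp(\Theta(\sqrt{n\ln N}))$. Finally, we strengthen the NP-hardness theorem to a gap between the risk levels $\epsilon$ and $1-\epsilon$.

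## 1 Introduction

Let $\mathcal X\subseteq\mathbb R^d$ be a polyhedron, $T$ an $m\times d$ matrix, and $\epsilon\in(0,1)$ a risk level. The chance-constrained program with random right-hand side is

$$\min\{c^\top x:\ \mathbb P\{Tx\ge\xi\}\ge1-\epsilon,\ x\in\mathcal X\}.\tag{CCP}$$

Its applications are surveyed in [16]. We assume that $\xi$ takes the values $\xi^1,\dots,\xi^n\ge\mathbf 0$ with probabilities $p_1,\dots,p_n$.

Beraldi and Ruszczyński [3] solved discrete CCPs by partially enumerating $(1-\epsilon)$-efficient points, and Cheon et al. [5] by partitioning the feasible region and reducing its parts. Much of the later work uses the mixed integer linear programming formulation [21], denoted (MILP), which minimizes $c^\top x$ subject to

$$Tx=v,\quad x\in\mathcal X,\tag{1}$$
$$v\ge\xi^i(1-z_i),\quad i\in[n],\tag{2}$$
$$\textstyle\sum_{i=1}^np_iz_i\le\epsilon,\tag{3}$$
$$v\in\mathbb R^m_+,\quad z\in\{0,1\}^n.\tag{4}$$

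Luedtke et al. [17] tightened its linear programming (LP) relaxation with quantile bounds and mixing inequalities. Further inequalities for the set (2)–(4) appear in [1, 14, 15, 24]. Recent techniques for finite-support CCPs include objective-based variable fixing [12], presolving for low-dimensional uncertainty [23], and intersection cuts [20].

The closest work to ours is that of Lv et al. [18]. They observed that the branches $z_j=0$ and $z_j=1$ can contain the same solutions $x$, and added the constraints

$$z_i=1\ \Rightarrow\ v\ngeq\xi^i,\quad i\in[n].\tag{5}$$

We denote the resulting problem by (MINLP). Their overlap theorem [18, Section 2.2] states that two nodes of its search tree have disjoint projections onto the $x$ space unless one is an ancestor of the other.

To exploit (5) at a node where $z$ is fixed to $0$ on $\mathcal N_0$ and to $1$ on $\mathcal N_1$, they considered

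$$\mathcal C(\mathcal N_0,\mathcal N_1)=\{(v,z):\ (2)\text{–}(5),\ z_i=0\ (i\in\mathcal N_0),\ z_i=1\ (i\in\mathcal N_1)\}.$$

*Exact* pruning discards the node if this set is empty, and *exact* fixing fixes every $z_i$ that is constant on it. Their hardness theorem [18, Section 4.1] states that deciding nonemptiness is strongly NP-complete. They therefore designed a polynomial-time approximation, which performed well in experiments. They gave no bound on the tree size for either approach.

Our aim is to obtain an overlap-free tree, exact reductions, polynomial work per node, and a size guarantee at the same time.

### 1.1 Contributions and outline

Let $K$ be the largest cardinality of a set of scenarios with probability at most $\epsilon$. Let $N$ be the number of different vectors $z$ in the solutions of (2)–(5).

- Our main result, Theorem 3.2, strengthens the overlap theorem of [18]. Under *tail branching* the same disjointness holds. In addition, exact pruning and fixing take $O(m^2n+mn\log n)$ operations per node, and every branching rule gives at most $2N-1\le2\binom{m+K}{m}-1$ nodes. No method that branches and cuts convexly in the $(v,z)$ space can improve the worst-case number of leaves by more than the factor $1+K/m$ (Theorem 2.3).

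- The improvement over the polynomial-time approach of [18] can be exponential in $\sqrt n$. On explicit instances, tail branching uses at most $2n+1$ nodes, while that approach needs $2^{\Omega(\sqrt n)}$ under every branching rule (Theorem 4.2). For equiprobable scenarios, $\sqrt{n\ln N}$ is the exact order of the worst-case exponent (Theorem 4.3).

- We strengthen the hardness theorem of [18]. Under variable branching, it is NP-hard to tell a node that is nonempty at level $\epsilon$ from one that is empty even at level $1-\epsilon$ (Theorem 5.1). Under an assumption on 3SAT, no polynomial-time node procedure keeps all variable-branching trees polynomial in $mnN$ (Theorem 5.2).

Section 2 bounds the size of overlap-free trees. Section 3 develops tail branching, and Section 4 compares it with variable branching. Section 5 contains the hardness results, and Section 6 concludes.

### 1.2 Notations and assumptions

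We write $[n]=\{1,\dots,n\}$ and $p(S)=\sum_{i\in S}p_i$. The incidence vector of $S$ is $\mathbf 1_S$, the all-ones vector is $\mathbf 1$, and the $k$-th unit vector is $e_k$. Maxima of vectors are componentwise. An index $k\in[m]$ is called a *row*. We assume that the objective is bounded below on the LP relaxation of (MILP). The optimal value of (CCP) is $\mathrm{OPT}$, and infeasible problems have value $+\infty$.

## 2 The size of overlap-free search trees

In this section, we first describe and count the vectors $z$ allowed by (2)–(5). We then show that the resulting bound on the tree size is nearly best possible.

### 2.1 Violation sets

For $v\in\mathbb R^m_+$ and $W\subsetneq[n]$, let

$$V(v)=\{i\in[n]:v\ngeq\xi^i\},\qquad \sigma(W)=\max_{i\notin W}\xi^i.$$

The family of *violation sets* is $\mathcal V=\{V(v):v\in\mathbb R^m_+,\ p(V(v))\le\epsilon\}$. It contains $\varnothing$ but not $[n]$. A *tail* is a set

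$$G(k,t)=\{i\in[n]:\xi^i_k\ge t\},\qquad k\in[m],\ t>0.$$

**Lemma 2.1.**

(i) A pair $(v,z)$ satisfies (2)–(5) if and only if $v\ge\mathbf 0$, $V(v)\in\mathcal V$, and $z=\mathbf 1_{V(v)}$. In particular, $N=|\mathcal V|$.

(ii) If $W=V(v)\in\mathcal V$, then $v\ge\sigma(W)$ and $V(\sigma(W))=W$.

(iii) A set $W$ belongs to $\mathcal V$ if and only if it is a union of tails and $p(W)\le\epsilon$.

*Proof.* (i) For binary $z$ and $v\ge\mathbf 0$, constraints (2) and (5) together say that $z_i=0$ exactly when $v\ge\xi^i$.

(ii) Every $i\notin W$ satisfies $\xi^i\le v$, so $\xi^i\le\sigma(W)\le v$. Every $i\in W$ satisfies $\xi^i\nleq v$, and hence $\xi^i\nleq\sigma(W)$.

(iii) We have $V(v)=\bigcup_k\{i:\xi^i_k>v_k\}$, and each set in this union is a tail. Conversely, the tails of one row are nested, so a union of tails has the form $\bigcup_kG(k,t_k)$, with some terms possibly empty. This set equals $V(v)$ for $v_k=\max(\{0\}\cup\{\xi^i_k:\xi^i_k<t_k\})$. ∎

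Bounds of the following type are known for levels in arrangements and for LP-type problems [6, 11]. We give a direct proof that allows ties and unequal probabilities.

**Lemma 2.2.** $N\le\binom{m+K}{m}$.

*Proof.* Let $W\in\mathcal V$ and $s=\sigma(W)$. Put $W^0=\varnothing$ and

$$W^k=W^{k-1}\cup\{i:\xi^i_k>s_k\},\qquad a_k=|W^k\setminus W^{k-1}|,\qquad k\in[m].$$

By Lemma 2.1(ii), $W^m=W$, so $\sum_ka_k\le K$.

Exactly $a_k$ indices $i\notin W^{k-1}$ have $\xi^i_k>s_k$. By the definition of $\sigma$, at least one has $\xi^i_k=s_k$. Hence $s_k$ is the $(a_k+1)$-th largest of the values $\xi^i_k$ with $i\notin W^{k-1}$, counted with multiplicity. Thus $W^{k-1}$ and $a_k$ determine $W^k$, and $a$ determines $W$. There are $\binom{m+K}{m}$ vectors $a\in\mathbb Z^m_+$ with sum at most $K$. ∎

With exact fixing, all nodes of the tree in [18] have nonempty sets $\mathcal C$, and different leaves contain different vectors $z$. That tree therefore has at most $N$ leaves, but the reductions that build it are NP-hard.

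### 2.2 A lower bound

Suppose a method branches and cuts in the $(v,z)$ space, keeps its relaxations convex, and cuts off no solution of (MINLP). This covers variable, split, and spatial branching, as well as the method of Section 3. Its leaves give sets $Q_l$ as in the next theorem. The proof uses the midpoint argument familiar from lower bounds for general branch-and-bound trees [8, 9].

**Theorem 2.3.** For all $m,K\ge1$, there is an instance with $n=mK+1$ equiprobable scenarios and $\epsilon=K/n$ that has the following property. Let $Q_1,\dots,Q_L$ be convex sets that cover the $(v,z)$-parts of the feasible solutions of (MINLP). Suppose that $c^\top x\ge\mathrm{OPT}$ whenever $x\in\mathcal X$ and $(Tx,z)\in Q_l$ for some $z$ and $l$. Then

$$L\ge\binom{m+K-1}{K}=\frac{m}{m+K}\binom{m+K}{m}.$$

*Proof.* Let $g$ be the piecewise linear function on $[0,2K]$ that interpolates $r(4K-r)$ at the integers $r$. It is increasing and concave, and its slope decreases strictly at every interior integer. Let $x=(u,y)$ and $Tx=u$, and minimize $\sum_ky_k$ over the polyhedron

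$$\mathcal X=\{(u,y):0\le y_k\le2K,\ 0\le u_k\le g(y_k),\ k\in[m]\}.$$

The scenarios are $\mathbf 0$ and $g(2s)e_k$ for $s\in[K]$, $k\in[m]$.

A point of $\mathcal X$ violates at least $\sum_k(K-y_k/2)$ scenarios, so $\mathrm{OPT}\ge2(m-1)K$. For $a\in\mathbb Z^m_+$ with sum $K$, put $y^a_k=2(K-a_k)$ and $u^a_k=g(y^a_k)$. This point violates exactly $K$ scenarios and has cost $2(m-1)K$. It is therefore optimal, and it extends to a solution of (MINLP).

Suppose that the solutions for $a\ne a'$ lie in the same $Q_l$. Let $(\bar u,\bar y)$ be their midpoint, so that $(\bar u,\bar z)\in Q_l$ for some $\bar z$. In a row with $a_k\ne a'_k$, the number $\bar y_k$ is an integer strictly between $y^a_k$ and $y^{a'}_k$. Hence $\bar u_k<g(\bar y_k)$. We can then decrease $\bar y_k$ without leaving $\mathcal X$, which gives a cost below $\mathrm{OPT}$, a contradiction. So $L$ is at least the number of vectors $a$. ∎

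## 3 Tail branching

The constraint $v\ngeq\xi^j$ is difficult because it does not say which row fails. In this section, we describe a branching that records the row, derive exact reductions for it, and prove the main theorem. We then relate it to earlier threshold-based methods.

### 3.1 Description of the tail branching

Given a tail $G(k,t)$, we split the current subproblem of (MINLP) by the linear disjunction

$$\sum_{i\in G(k,t)}(1-z_i)\ge1\qquad\text{or}\qquad z_i=1\ \text{ for all }i\in G(k,t).\tag{6}$$

For $z=\mathbf 1_W$, the first alternative is equivalent to $\sigma_k(W)\ge t$. A node is therefore a pair $a=(\mathcal N_1,\ell)$, where $\mathcal N_1$ is a union of tails and $\ell\in\mathbb R^m_+$. We associate with it

$$\mathcal V_a=\{W\in\mathcal V:W\supseteq\mathcal N_1,\ \sigma(W)\ge\ell\},$$
$$\mathcal C_a=\{(v,z):(2)\text{–}(5),\ V(v)\in\mathcal V_a\},\qquad\mathcal F_a=\{(x,v,z):(1),\ (v,z)\in\mathcal C_a\}.$$

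The root is $(\varnothing,\mathbf 0)$. The left and right children of $a$ are

$$(\mathcal N_1,\max\{\ell,te_k\})\qquad\text{and}\qquad(\mathcal N_1\cup G(k,t),\ell).\tag{7}$$

They partition $\mathcal V_a$, and hence also $\mathcal C_a$ and $\mathcal F_a$.

### 3.2 Exact node pruning and variable fixing

Consider the condition

$$p(\mathcal N_1)\le\epsilon\quad\text{and}\quad\sigma(\mathcal N_1)\ge\ell.\tag{8}$$

When it holds, we define for each row $k$

$$\tau_k=\min\{t\ge0:\ p(\mathcal N_1\cup\{i:\xi^i_k>t\})\le\epsilon\},$$
$$\alpha_k=\max_{k'\in[m]}\ \min\{\xi^i_k:\ i\notin\mathcal N_1,\ \xi^i_{k'}\ge\ell_{k'}\},\qquad\lambda_k=\max\{\tau_k,\alpha_k\}.\tag{9}$$

The minimum defining $\tau_k$ is attained at $0$ or at a scenario value. The sets in the definition of $\alpha_k$ are nonempty by (8).

**Theorem 3.1.** For every node $a=(\mathcal N_1,\ell)$, the set $\mathcal C_a$ is nonempty if and only if (8) holds. In that case:

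(i) $\lambda_k=\min\{v_k:(v,z)\in\mathcal C_a\}$ for every $k$;

(ii) $z_i=0$ throughout $\mathcal C_a$ if and only if $\xi^i\le\lambda$;

(iii) $z_i=1$ throughout $\mathcal C_a$ if and only if $i\in\mathcal N_1$.

Condition (8) can be tested in $O(mn)$ operations. The vector $\lambda$ and all fixings can be computed in $O(m^2n+mn\log n)$ operations.

*Proof.* *Necessity.* If $W\in\mathcal V_a$, then $p(\mathcal N_1)\le p(W)\le\epsilon$ and $\sigma(\mathcal N_1)\ge\sigma(W)\ge\ell$.

*Sufficiency.* Since $\mathcal N_1$ is a union of tails, (8) and Lemma 2.1(iii) give $\mathcal N_1\in\mathcal V_a$. This also proves (iii).

To prove (i), let $(v,z)\in\mathcal C_a$, $W=V(v)$, and $t=\sigma_k(W)\le v_k$. The set $W$ contains $\mathcal N_1\cup\{i:\xi^i_k>t\}$, so $t\ge\tau_k$. For each $k'$, some $i\notin W$ has $\xi^i_{k'}\ge\ell_{k'}$. This index lies outside $\mathcal N_1$ and has $\xi^i_k\le t$. Hence $t\ge\alpha_k$, and so $v_k\ge\lambda_k$.

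Conversely, consider

$$W_k=\mathcal N_1\cup\{i:\xi^i_k>\lambda_k\}.\tag{10}$$

It is a union of tails, and $p(W_k)\le\epsilon$ because $\lambda_k\ge\tau_k$. For each $k'$, an index attaining the inner minimum in (9) lies outside $W_k$, because $\lambda_k\ge\alpha_k$. Thus $\sigma(W_k)\ge\ell$ and $W_k\in\mathcal V_a$. By Lemma 2.1, $(\sigma(W_k),\mathbf 1_{W_k})\in\mathcal C_a$. Since $\sigma_k(W_k)\le\lambda_k$, part (i) follows.

For (ii), if $\xi^i\le\lambda$, then (i) and (5) force $z_i=0$. If $\xi^i_k>\lambda_k$ for some $k$, then $i\in W_k\in\mathcal V_a$, so $z_i=1$ is possible.

Finally, each $\tau_k$ requires one sort and each $\alpha_k$ requires $O(mn)$ comparisons. ∎

The corresponding test in [18, Section 4.1] ranges over up to $m^{|\mathcal N_1|}$ assignments of rows to scenarios. Condition (8) examines a single set.

### 3.3 The overall algorithmic framework

We call a pair $(k,t)$ *admissible* at a node if $\lambda_k<t\le\sigma_k(\mathcal N_1)$.

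**Algorithm TB.** Start with the root and with incumbent value $+\infty$. While there is an unprocessed node $(\mathcal N_1,\ell)$, do the following.

1. Compute $\lambda$ by (9), and set $\mathcal N_0=\{i:\xi^i\le\lambda\}$.
2. Solve the LP relaxation of (MILP) with $v\ge\lambda$, $z=0$ on $\mathcal N_0$, and $z=1$ on $\mathcal N_1$. Any cuts valid for the node may be added.
3. If the LP value is at least the incumbent value, close the node.
4. Otherwise, let $(\bar x,\bar v,\bar z)$ be the LP solution. If $p(V(\bar v))\le\epsilon$, make $\bar x$ the incumbent and close the node.
5. Otherwise, choose any admissible pair and create the children (7).

**Theorem 3.2 (Main theorem).** For every order of processing the nodes and every choice of admissible pairs, Algorithm TB solves (CCP), and the following hold.

(i) If neither of the nodes $a,b$ is an ancestor of the other, then $\operatorname{Proj}_x(\mathcal F_a)\cap\operatorname{Proj}_x(\mathcal F_b)=\varnothing$.

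(ii) Every node has $\mathcal C_a\ne\varnothing$. Step 1 fixes exactly the variables $z_i$ that are constant on $\mathcal C_a$, in $O(m^2n+mn\log n)$ operations.

(iii) The tree has at most $2N-1\le2\binom{m+K}{m}-1$ nodes.

Moreover, Step 5 always has an admissible pair for which both children cut off the LP solution.

*Proof.* We begin with the last claim. In Step 5 we have $p(V(\bar v))>\epsilon$, so by (3) some $j\in V(\bar v)$ has $\bar z_j<1$. In particular, $j\notin\mathcal N_1$. Choose $k$ with $\bar v_k<\xi^j_k$, and put $t=\xi^j_k$. Then $\lambda_k\le\bar v_k<t\le\sigma_k(\mathcal N_1)$. The left child enforces $v_k\ge t$, since (9) gives $\lambda\ge\ell$ at every node. The right child enforces $z_j=1$.

(i) The families $\mathcal V_a$ and $\mathcal V_b$ lie on opposite sides of the disjunction at the first common ancestor, so they are disjoint. A point $x$ in both projections would have $V(Tx)\in\mathcal V_a\cap\mathcal V_b$.

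(ii) The family of the root contains $\varnothing$. Let $(k,t)$ be admissible at a nonempty node. The family of the left child contains $\mathcal N_1$, because $t\le\sigma_k(\mathcal N_1)$. The family of the right child contains the set $W_k$ in (10), because $t>\lambda_k$. By induction all nodes are nonempty, and Theorem 3.1 gives the rest.

(iii) At every stage, the leaves partition $\mathcal V$ into nonempty families. So there are at most $N$ leaves, and Lemma 2.2 applies.

In particular, the algorithm terminates. The sets $\operatorname{Proj}_x(\mathcal F_a)$ of the leaves cover the feasible region of (CCP), and the LP at node $a$ is a relaxation of $\mathcal F_a$. Every incumbent is feasible, and every leaf has LP value at least the final incumbent value. That value is therefore $\mathrm{OPT}$. ∎

Consequently, if $m$ or $K$ is fixed, every branching rule leads to polynomially many LPs.

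### 3.4 Relation to the results in [5] and [17]

Splitting the range of a component of $Tx$ is an established idea. It underlies the algorithm of Cheon et al. [5], and the extended formulation of Luedtke et al. [17] has a binary variable for each threshold. The number $\tau_k$ is the usual quantile bound [17, 18].

The difference lies in the left branch of (6). It requires a *satisfied scenario* to reach the threshold, which is stronger than $v_k\ge t$, and $\alpha$ passes this information to the other rows. The same principle avoids duplicates in the enumeration of closed patterns [22].

**Example 3.3.** Take the equiprobable scenarios $\xi^i=i\mathbf 1$, $i\in[n]$, with $\epsilon=K/n$. The disjunctions "$v_k\ge t$ or $v_k<t$" at the scenario values divide the feasible vectors $v$ into $(K+1)^m$ cells. However, $N=K+1$, so tail branching produces at most $K+1$ leaves.

## 4 Comparison with variable branching

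In this section, we show that the polynomial-time approach of [18] has no guarantee comparable to Theorem 3.2(iii). We first give explicit instances, and then determine how large the gap can be.

### 4.1 Relation to the approximation approach in [18]

Let $\mathcal J(\mathcal N_0,\mathcal N_1)$ be defined like $\mathcal C(\mathcal N_0,\mathcal N_1)$ but without (5). The approximation in [18, Section 4.2] computes a vector $\beta$ such that $v\ge\beta$ on $\mathcal J(\mathcal N_0,\mathcal N_1)$. It applies the following rules, and repeats with the updated sets.

- **(P1)** Prune if $p(\mathcal N_1)>\epsilon$, or if $\xi^j\le\beta$ for some $j\in\mathcal N_1$.
- **(P2)** Fix a free $z_i$ to $1$ if $\xi^j\le\max\{\beta,\xi^i\}$ for some $j\in\mathcal N_1$.
- **(P3)** Fix a free $z_i$ to $0$ if $\xi^i\le\beta$ or $p_i+p(\mathcal N_1)>\epsilon$.

The dominance relations of [18, 21] are $z_j\le z_i$ for $i\ne j$ with $\xi^j\le\max\{\beta,\xi^i\}$, where $\beta$ is computed at the root.

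A *standard tree* starts at $(\varnothing,\varnothing)$ and branches on single variables, with $z_j=0$ on the left and $z_j=1$ on the right. At each node it may use the dominance relations and the rules (P1)–(P3) with any valid $\beta$. It may also add any linear inequalities valid for $\mathcal J(\mathcal N_0,\mathcal N_1)$. Each leaf must be pruned by these rules or have LP value at least $\mathrm{OPT}$. Thus standard trees may use all the mixing-type cuts of [1, 14, 15, 17, 24], globally or locally.

Condition (B) below is the cover-free property of superimposed codes [13].

**Lemma 4.1.** Let $m\ge2$, $h\ge0$, and $K$ be integers, and let $G_1,\dots,G_m\subseteq[n]$ satisfy:

(A) $|G_k|+h\le K<|G_k\cup G_{k'}|$ for all $k\ne k'$;

(B) for every $j\in[n]$ and $Z\subseteq[n]\setminus\{j\}$ with $|Z|\le h+1$, some $G_k$ contains $j$ and is disjoint from $Z$.

Then there is an instance with $n$ equiprobable scenarios in $\{0,1\}^m$ and $N=m+1$ for which every standard tree has at least $\binom{2h+2}{h+1}$ leaves.

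*Proof.* By (A), the sets $G_k$ are nonempty and distinct, and $h+1\le K<n$. Let $\xi^i_k=1$ if $i\in G_k$ and $\xi^i_k=0$ otherwise, and let $\epsilon=K/n$. With $x=(u,y)$ and $Tx=u$, consider

$$\min\Big\{\textstyle\sum_ky_k:\ \mathbb P\{u\ge\xi\}\ge1-\epsilon,\ y\ge\mathbf 0,\ y\ge2u-\mathbf 1\Big\}.$$

The nonempty tails are the sets $G_k$, so $\mathcal V=\{\varnothing,G_1,\dots,G_m\}$. A feasible $u$ has at most one entry below $1$, and $\mathbf 1-e_k$ is feasible. Hence $\mathrm{OPT}=m-1$.

Consider a node with $|\mathcal N_0|\le h$ and $|\mathcal N_1|\le h$. Call row $k$ *open* if $G_k\cap\mathcal N_0=\varnothing$. For an open row, (A) gives

$$P^k:=(\mathbf 1-e_k,\ \mathbf 1_{\mathcal N_1\cup G_k})\in\mathcal J(\mathcal N_0,\mathcal N_1),$$

and so $\beta_k\le0$.

*No reduction applies at this node.* Let $j\notin\mathcal N_0$ and $i\ne j$. Condition (B) with $Z=\mathcal N_0\cup\{i\}$ gives an open row with $\xi^j_k=1$ and $\xi^i_k=0$. Therefore $\xi^j\nleq\max\{\beta,\xi^i\}$, and in particular $\xi^j\nleq\beta$. Together with $|\mathcal N_1|+1\le K$, this excludes (P1)–(P3). Applied at the root, it shows that there are no dominance relations.

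*The node is not a leaf.* By (B), there is an open row $k$. Since $|\mathcal N_0\cup G_k|\le K<n$, some $j$ lies outside $\mathcal N_0\cup G_k$, and (B) gives a second open row $k'$ with $j\in G_{k'}$. The midpoint of $P^k$ and $P^{k'}$ satisfies every permitted inequality. It has $v_k=v_{k'}=1/2$, so it extends to an LP solution of cost $m-2<\mathrm{OPT}$.

By induction, every node reached by at most $h$ left and at most $h$ right branches is branched on. Stop each path when it first takes its $(h+1)$-th left or its $(h+1)$-th right branch. This gives $2\sum_{b=0}^h\binom{h+b}{b}=\binom{2h+2}{h+1}$ nodes with disjoint subtrees. ∎

**Theorem 4.2.** For every prime power $q$, there is an instance with $m=n=q^2+q+1$ and equiprobable binary scenarios on which Algorithm TB creates at most $2n+1$ nodes under every branching rule, while every standard tree has at least $\binom{2q}{q}\ge4^q/(2q+1)$ leaves.

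*Proof.* Let $G_1,\dots,G_m$ be the lines of a projective plane of order $q$ on the point set $[n]$. Put $K=2q$ and $h=q-1$. One line has $q+1$ points and two lines together have $2q+1$, which gives (A). The $q+1$ lines through $j$ are disjoint outside $j$, so $q$ other points cannot meet them all. This gives (B). Now apply Lemma 4.1, and Theorem 3.2 with $N=n+1$. ∎

For $q=31$, we have $n=993$ and $\epsilon\approx0.062$. Algorithm TB needs at most $1987$ nodes, and every standard tree needs more than $10^{17}$. Binary right-hand sides of this kind occur in probabilistic set covering [4].

### 4.2 The largest possible gap

The upper bound in the next theorem branches on an element common to many large sets. This device goes back at least to Clegg et al. [7].

**Theorem 4.3.**

(i) Every instance with $n$ equiprobable scenarios has a standard tree with at most $\exp(84\sqrt{n\ln N})$ leaves.

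(ii) For all sufficiently large $n$ and all $m$ with $n^3\le m\le\exp(n/10^4)$, there is an instance with $n$ equiprobable scenarios and $N=m+1$ for which every standard tree has at least $2^{\lfloor\sqrt{n\ln m}/5\rfloor}$ leaves.

*Proof.* (i) We build a tree that uses no fixing rules. At a node with $r:=K-|\mathcal N_1|\ge0$, call $W\in\mathcal V$ *alive* if $W\cap\mathcal N_0=\varnothing$ and $|W\setminus\mathcal N_1|\le r$. The empty set is alive. Let $U$ be the union of the alive sets.

Suppose first that $U$ is alive. For $(v,z)\in\mathcal J(\mathcal N_0,\mathcal N_1)$, the set $V(v)$ lies in the support of $z$ and is therefore alive. Hence $v\ge\sigma(V(v))\ge\sigma(U)$. After we add the valid inequalities $v\ge\sigma(U)$, every LP solution gives a feasible $x$ for (CCP). We make the node a leaf. This settles the case $N=1$, so assume $N\ge2$.

If $U$ is not alive, there are alive sets $W,W'$ whose union is not alive. By Lemma 2.1(iii), $|(W\cup W')\setminus\mathcal N_1|>r$. Hence $r\ge1$, and some alive set has more than $r/2$ elements outside $\mathcal N_1$.

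We say that such a node is in *phase* $s$ if $2^s\le r<2^{s+1}$. In that phase, call an alive set $W$ *wide* if $|W\setminus\mathcal N_1|>2^{s-1}$. Wide sets exist by the previous paragraph. By averaging, some free index belongs to at least a fraction $2^{s-1}/n$ of them, and we branch on this index.

Within one phase, no set becomes wide as we descend. After $d$ left branches, at most $N\exp(-d2^{s-1}/n)$ wide sets remain. Counting from the start of the phase, a branched node therefore follows fewer than $A_s$ right and fewer than $B_s$ left branches, where

$$A_s=2^s,\qquad B_s=\lfloor2^{1-s}n\ln N\rfloor+1\le D^2/A_s,\qquad D=2\sqrt{n\ln N}.$$

The inequality holds because $2^s<n$ and $N\ge2$. By Pascal's recurrence, each node that starts phase $s$ leads to at most $\binom{A_s+B_s}{A_s}$ nodes that end it, either as leaves or by starting a lower phase. The number of leaves is thus at most $\prod_s\binom{A_s+B_s}{A_s}$.

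Since $\ln(1+y)\le y^\eta/\eta$ for $\eta\in(0,1]$, the entropy bound gives

$$\ln\binom{A+B}{A}\le A\ln\Big(1+\frac BA\Big)+B\ln\Big(1+\frac AB\Big)\le\Big(4+\frac43\Big)A^{3/4}B^{1/4}.$$

The same bound holds with $A$ and $B$ interchanged. With $\theta_s=2^s/D$, the logarithm of the number of leaves is therefore at most

$$6D\sum_s\min\{\theta_s,\theta_s^{-1}\}^{1/2}\le\frac{12D}{1-2^{-1/2}}\le84\sqrt{n\ln N}.$$

(ii) Let $\rho=\sqrt{(\ln m)/n}\le0.01$ and $\mu=\rho n\ge100\ln m$. Put $K=\lfloor1.4\mu\rfloor$ and $h=\lfloor\mu/5\rfloor-1$. Place each $i$ in each $G_k$ independently with probability $\rho$.

The union of two of these sets has expected size at least $1.75\mu$. The Chernoff bounds with relative deviation $0.2$ give

$$\mathbb P\{|G_k|>1.2\mu\}\le e^{-\mu/75}\le m^{-4/3},\qquad\mathbb P\{|G_k\cup G_{k'}|\le1.4\mu\}\le e^{-0.035\mu}\le m^{-7/2}.$$

So (A) fails with probability at most $m^{-1/3}+m^{-3/2}$.

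For fixed $j$ and $Z$, a given $G_k$ meets the requirement in (B) with probability at least $\rho(1-\rho)^{h+1}\ge\rho e^{-2\rho\mu/5}=\rho m^{-2/5}$. So (B) fails with probability at most

$$n2^n\exp(-\rho m^{3/5})\le n2^n\exp(-n^{1.3}).$$

For large $n$, both conditions hold with positive probability. Lemma 4.1 and $\binom{2h+2}{h+1}\ge2^{h+1}$ complete the proof. ∎

## 5 Hardness of approximate node pruning

In this section, we ask whether a better approximation could replace the change of branching. We give two negative answers, one for a single node and one for the whole tree. Both constructions use binary scenarios. In that case, for $v\ge\mathbf 0$, the set $V(v)$ consists of the scenarios whose support meets $S(v):=\{k:v_k<1\}$.

### 5.1 A gap in the risk level

We use the following result of Bellare et al. [2]. For every constant $C>1$, it is NP-hard to distinguish set covering instances that have a cover of size at most $B$ from those in which every cover has more than $CB$ sets. Our reduction extends the one in [18] by scenarios that amplify this gap. Feldman [10] obtained related gaps from set covering for learning monomials.

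**Theorem 5.1.** Fix a rational $\epsilon\in(0,1/2)$. Given equiprobable binary scenarios and a set $\mathcal N_1$, it is NP-hard to distinguish the following cases:

(a) $\mathcal C(\varnothing,\mathcal N_1)\ne\varnothing$ at risk level $\epsilon$;

(b) $\mathcal C(\varnothing,\mathcal N_1)=\varnothing$ even at risk level $1-\epsilon$.

*Proof.* Take $C=4/\epsilon^2$ and a set covering instance with $t$ sets, $r$ elements, and $1\le B\le t$. Choose a prime $q\ge\max\{t,4B/\epsilon,2r/\epsilon\}$ of polynomial magnitude. Let $L=\lfloor\epsilon q/(2B)\rfloor$, so that $\epsilon q/(4B)\le L<q$. Add empty sets until there are $q$ sets, and index both the sets and the rows by the field $\mathbb F_q$.

We create $n=r+q^2$ scenarios. For each element, there is a scenario supported on the sets that contain it, and these scenarios form $\mathcal N_1$. For each $(a,b)\in\mathbb F_q^2$, there is a scenario with support $\{a+sb:0\le s<L\}$.

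Let $v\ge\mathbf 0$ and $S=S(v)$. Then $\mathcal N_1\subseteq V(v)$ if and only if $S$ is a cover. For a uniformly random $(a,b)$, let $Y$ count the $s\in\{0,\dots,L-1\}$ with $a+sb\in S$. Scenario $(a,b)$ is violated if and only if $Y>0$. The points $a+sb$ are uniform and pairwise independent, so $\mathbb EY=L|S|/q$ and $\operatorname{Var}Y\le\mathbb EY$.

If there is a cover $S$ with $|S|\le B$, take $v=\mathbf 1-\mathbf 1_S$. Then $\mathbb P\{Y>0\}\le\mathbb EY\le\epsilon/2$, and $|V(v)|\le r+\epsilon q^2/2\le\epsilon n$. This is case (a).

If every cover has more than $CB$ sets, then $\mathcal N_1\subseteq V(v)$ implies $\mathbb EY>1/\epsilon$. Chebyshev's inequality gives $\mathbb P\{Y=0\}\le1/\mathbb EY<\epsilon$. Hence $|V(v)|>r+(1-\epsilon)q^2\ge(1-\epsilon)n$. This is case (b). ∎

### 5.2 Hardness of a tree-size guarantee

A *reduction procedure* receives the scenarios, their probabilities, $\epsilon$, and a node $(\mathcal N_0,\mathcal N_1)$. It either correctly reports that $\mathcal C(\mathcal N_0,\mathcal N_1)$ is empty, or fixes some variables, possibly none, without changing this set.

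Its *tree* is obtained by applying it at every node and branching on the free variable of smallest index, until the node is pruned or all variables are fixed. LP bounds are not used. The proof of Theorem 3.2(iii) does not use them either, and the tree of the exact procedure has at most $2N-1$ nodes.

We use the following result of Manurangsi [19, Theorem 1]. Given a graph on $\nu$ vertices and an integer $2\le\kappa\le\nu$, let $\delta=2^{-\sqrt{\log_2\nu}}$, and consider two cases:

- **(Y)** The graph has a clique of size $\kappa$.
- **(N)** Every set of $\kappa$ vertices spans at most $\delta\binom\kappa2$ edges.

A polynomial-time algorithm that distinguishes them yields an $O(2^{s^{1-\gamma}})$-time algorithm for 3SAT on $s$ variables, for some $\gamma>0$. The reduction is deterministic, so the implication also holds for bounded-error randomized algorithms.

**Theorem 5.2.** Assume that for no $\gamma>0$ does 3SAT on $s$ variables have a bounded-error randomized algorithm with running time $O(2^{s^{1-\gamma}})$. Then there is no polynomial-time reduction procedure whose tree always has at most $(mnN)^C$ nodes for a constant $C$. This holds even for equiprobable binary scenarios.

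*Proof.* We use such a procedure to distinguish (Y) from (N). If $\delta\kappa^2<1$, it suffices to check whether the graph has an edge. Otherwise, put

$$t=\lceil\kappa\sqrt\delta\rceil\le2\kappa\sqrt\delta,\qquad M=\lfloor\kappa/(2\ln\nu)\rfloor.$$

We have $\kappa\ge\delta^{-1/2}$, and $\delta^{-1/2}$ grows faster than every power of $\ln\nu$. Hence $M\to\infty$ and $t\ln\nu=o(M)$, and $M+2t\le\kappa$ for large $\nu$.

Color the vertices independently and uniformly with $M$ colors. The rows are the vertices, and there are $n=M+\nu$ equiprobable binary scenarios. Scenario $i\in[M]$ is supported on color class $i$. For each vertex $u$, a further scenario is supported on the vertices that are neither equal nor adjacent to $u$. Let $\epsilon=(n-\kappa)/n$, so that at least $\kappa$ scenarios must be satisfied.

Choose $A\subseteq[M]$ uniformly at random, and follow the path in the tree that agrees with $(z_1,\dots,z_M)=\mathbf 1_A$. Reject if a node is pruned or a fixing disagrees with $A$. Accept once $z_1,\dots,z_M$ are all fixed. This takes polynomial time.

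In case (Y), a fixed $\kappa$-clique contains all colors with probability at least $1-Me^{-\kappa/M}\ge1-1/\nu$. Suppose that it does. Let $S$ be the set of its vertices with colors in $A$, and let $v=\mathbf 1-\mathbf 1_S$. The $\kappa$ scenarios of the clique vertices are satisfied, and $V(v)\cap[M]=A$. So $(v,\mathbf 1_{V(v)})$ belongs to the set $\mathcal C$ of every node on the path, and we accept.

In case (N), let $V(v)\in\mathcal V$. At least $\kappa-M\ge2t$ vertices $u$ have satisfied scenarios, and each of them is adjacent to all of $S(v)\setminus\{u\}$. If $|S(v)|\ge t$, we obtain a complete bipartite subgraph with $2t\le\kappa$ vertices and $t^2\ge\delta\kappa^2$ edges. This contradicts (N).

Hence $|S(v)|<t$, and $N\le\nu^t$. For large $\nu$, the tree has at most $(2\nu^{t+2})^C\le2^M/4$ nodes. Different accepted sets $A$ end at different nodes, so we accept with probability at most $1/4$. ∎

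## 6 Conclusion

We have shown that the NP-hardness of exact overlap-oriented pruning and fixing comes from branching on single scenarios. Tail branching removes the overlap, admits exact reductions in polynomial time, and gives a nearly optimal worst-case tree size under every branching rule. With variable branching, the earlier approximation can need $\exp(\Omega(\sqrt{n\ln N}))$ nodes, and under the assumption of Theorem 5.2 no polynomial-time reduction procedure restores a polynomial guarantee for all rules.

These are worst-case results. We have not tested tail branching computationally, and we do not claim that its tree is smaller on every instance. Alternating node by node between Algorithm TB and the method of [18] uses at most twice as many nodes as the better of the two.
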